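\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\conv{\textnormal{conv}\,}
\def\Ent{\mathsf{H}}
\def\Reach{\textnormal{\textsf{Reach}}}

\begin{document}

\title{Complexity of Optimal Control for a Sweeping Process with Nonsmooth Sweeping Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the cost of solving {\it globally}, to accuracy $\e$, a free endpoint Mayer problem for a sweeping process whose fixed sweeping set is the intersection of $r$ sublevel sets of $\mathcal C^{1,1}$ functions. The data are Lipschitz, the active gradients are uniformly positively linearly independent, and the velocities are generated by a fixed number of control values. An exponential penalty combined with a dyadic pruning procedure solves the problem with
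$\exp\big(O(\min\{(r/\e)^{2/3},\e^{-2}\})\big)$
evaluations of the data, in any dimension. For suitable fixed values of the constants in the hypotheses, and unrestricted dimension, this exponent is {\it optimal} up to a constant factor, for every $r$ and all small $\e$. The lower bound holds for randomized algorithms, already with a convex sweeping set, a constant drift, one scalar control and a linear cost. For explicitly given polyhedra, the approximation problem is NP-hard, and the exponent $\e^{-2}$ is optimal under the Gap Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

A {\it sweeping process} describes a point that is carried by a velocity field and is kept in a closed set, the {\it sweeping set}, by a normal reaction. The model is due to Moreau \cite{moreau} and is used in plasticity, hysteresis and crowd motion. Its optimal control has mostly been studied through necessary conditions, see, e.g., \cite{outrata,chamoun,chhm}.

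A numerical method was proposed by de Pinho, Ferreira and Smirnov \cite{pinhonum} for smooth convex sweeping sets. It replaces the normal cone by an exponential penalty and uses piecewise constant controls. Nour and Zeidan extended it to nonconvex smooth sets in \cite{NZ1}, and to the {\it nonsmooth} sets $C=\{x:\psi_1(x)\le0,\dots,\psi_r(x)\le0\}$ in \cite{NZ2}. Moving sets were recently treated by Nour \cite{nour}. These works show that {\it global} minimizers of certain nonconvex finite dimensional problems approximate an optimal trajectory. They do not estimate the cost of finding such minimizers, which in \cite{nour,NZ2} are sought by the Nelder--Mead method. The error bounds of \cite{NZ2} call for a number of time steps of order $\e^{-2}$, so an exhaustive search based on them is exponential in $\e^{-2}$ even for $r=1$. Moreover, \cite{NZ2} stresses that the passage from $r=1$ to $r>1$ is a serious one for the analysis. Two questions arise. What does it cost to solve the problem with a guarantee? Is a nonsmooth sweeping set {\it intrinsically} more costly than a smooth one?

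The goal of this paper is to answer both questions. We consider a Mayer problem $(P)$ with fixed time and free endpoint. We assume Lipschitz data, a uniform Mangasarian--Fromovitz condition, and that the velocities are generated by $q$ control values; see (H1)--(H4) below. The answer is expressed by
\begin{equation}\label{Xi}
\Xi(r,\e):=\min\Big\{\Big(\frac r\e\Big)^{2/3},\ \frac1{\e^2}\Big\}.
\end{equation}
\begin{enumerate}[$\bullet$]
\item A deterministic algorithm computes the optimal value within $\e$, and an $\e$-optimal control, with $e^{K\Xi(r,\e)}$ evaluations of the data and $nr\,e^{K\Xi(r,\e)}$ operations (Theorem \ref{th1}). The constant $K$ depends on the horizon and on the constants in the hypotheses, but neither on the dimension $n$ nor on $r$.
\item For suitable fixed values of these constants, every $r$ and all small $\e$, any algorithm valid in all dimensions needs $e^{c\,\Xi(r,\e)}$ evaluations to compute the optimal value (Theorem \ref{th2}). This holds for randomized algorithms, and for the dynamic $\dot x\in b_0+ub_1-N_C(x)$, $|u|\le1$, with $C$ convex and a linear cost.
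\item For this same dynamic with an explicitly given polyhedron, the approximation problem is NP-hard. Under the Gap Exponential Time Hypothesis, it cannot be solved in time $2^{o(\e^{-2})}$ times a polynomial (Theorem \ref{th3}).
\end{enumerate}
Thus the logarithm of the cost grows like $r^{2/3}$ until $r$ is of order $\e^{-2}$, and then stops growing. The problems used in the lower bounds are trivial without the normal cone, so all of their difficulty comes from the sweeping set. To our knowledge, no matching complexity bounds were available for the optimal control of sweeping processes.

The upper bound regards the reactions of the $r$ constraints as additional controls, and rests on an estimate of the metric entropy of reachable sets that has no logarithmic loss in the number of vector fields. The lower bounds rest on a polyhedron in which one scalar force operates a binary counter and activates a prescribed list of faces, in bounded average time per face.

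Several tools are borrowed. We use the extremal aiming of Krasovskii and Subbotin \cite{KS}, Maurey's sampling argument and its use for convex hulls \cite{BP,carl,pisier}, and the randomized telescoping sum of Rhee and Glynn \cite{RG}. The gain of half an order from random errors is familiar for initial value problems \cite{HM}, and the order $1/2$ is classical for discretized sweeping processes \cite{BV,moreau}. Trees of trajectories with pruning were developed for ordinary control systems in \cite{AFS,SAF}, where nodes are merged at every time step with one threshold; see also \cite{DH} for metric entropy in tree search. The memory of mechanisms with play is classical \cite{KP}, as is the use of hidden bumps in lower bounds \cite{NY}.

The paper is organized as follows. Section \ref{notation} fixes the notation and states $(P)$. Section \ref{hypo} contains the hypotheses and preparatory results. In Section \ref{key} we prove Propositions \ref{step}, \ref{entropy} and \ref{counter}, on which the theorems depend. The algorithm is analyzed in Section \ref{algo}, the examples proving its optimality are built in Section \ref{examples}, and the last section gives some conclusions.

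\section{Basic Notations and Definitions, and Statement of $(P)$}\label{notation}

\subsection{Basic Notations and Definitions}

We write $\|\cdot\|$ and $\<\cdot,\cdot\>$ for the norm and inner product of a Euclidean or Hilbert space, $\bar B_\rho(x)$ for a closed ball, $N_C(x)$ for the Clarke normal cone, and $\E$ for expectation. We set $\Delta_d:=\{\lambda\in[0,\infty)^d:\sum_a\lambda_a\le1\}$.

The {\it metric entropy} $\Ent(E,\delta)$ of a nonempty set $E$ is the logarithm of the least number of sets of diameter at most $\delta$ that cover $E$. It increases with $E$, and
\begin{equation}\label{subadd}
\Ent(E+E',\delta+\delta')\le \Ent(E,\delta)+\Ent(E',\delta').
\end{equation}

\subsection{Statement of $(P)$}

We consider the problem
$$\begin{array}{l}(P)\colon\ \hbox{Minimize } g(x(T))\\[2pt]
\hspace{0.9cm}\hbox{over measurable } u\colon[0,T]\to U \hbox{ and absolutely continuous } x \hbox{ with}\\[2pt]
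\hspace{0.9cm}(D)\begin{cases}\dot x(t)\in f(x(t),u(t))-N_C(x(t)),\ \ \hbox{a.e. } t\in[0,T],\\ x(0)=x_0,\end{cases}\end{array}$$
where $U\subset\R^m$, $C:=\{x\in\R^n:\psi_i(x)\le0,\ i=1,\dots,r\}$ and $x_0\in C$. Such pairs $(x,u)$ are {\it admissible}. The control $u$ is {\it $\e$-optimal} if $g(x(T))\le\inf(P)+\e$.

An {\it evaluation} of the data at $y\in\R^n$ returns $g(y)$, all the $\psi_i(y)$ and $\nabla\psi_i(y)$, and the vectors $f(y,u^a)$ for the values $u^a$ in (H2) below. An algorithm may choose its evaluation points adaptively and at random. An {\it operation} is an arithmetic operation, a comparison, an exponential or a logarithm on real numbers. Theorem \ref{th3} is stated instead in the Turing model.

\section{Hypotheses and Preparatory Results}\label{hypo}

\subsection{Hypotheses}

For constants $M,\eta>0$ and a positive integer $q$, we assume the following.
\begin{enumerate}[label=\textbf{H\arabic*}:,leftmargin=1cm]
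\item $U$ is compact and $f$ is continuous on $\R^n\times U$. For all $u\in U$, the map $f(\cdot,u)$ is $M$-Lipschitz and $\|f(x_0,u)\|\le M$.
\item Points $u^1,\dots,u^q\in U$ are given such that, for all $x\in\R^n$,
$$f(x,U)\subset\conv\{f(x,u^1),\dots,f(x,u^q)\}.$$
\item Each $\psi_i$ is differentiable, $\nabla\psi_i$ is $M$-Lipschitz on $\R^n$, and $\|\nabla\psi_i(x_0)\|\le M$. For $x\in C$, $I(x):=\{i:\psi_i(x)=0\}$ and $\lambda_i\ge0$,
$$\Big\|\sum_{i\in I(x)}\lambda_i\nabla\psi_i(x)\Big\|\ge\eta\sum_{i\in I(x)}\lambda_i.$$
\item $g$ is $M$-Lipschitz on $\R^n$.
\end{enumerate}
Hypothesis (H2) holds when $U$ is finite. It also holds when $U$ is a polytope and $f$ is affine in $u$, as in the example of \cite{NZ2}. It takes the place of the convexity of $f(x,U)$ assumed there. The inequality in (H3) is the constraint qualification of \cite{NZ2}, whose compactness and connectedness assumptions are not needed here.

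Unless stated otherwise, $K$ denotes a positive constant that may change from line to line and depends only on $T,M,\eta,q$. We also use the following notation.
\begin{enumerate}[$\bullet$]
\item $\kappa:=Me^{MT}/\eta$, and $\Omega$ is the closed ball of center $x_0$ and radius $e^{(1+\kappa)MT}$.
\item For a positive integer $N$, we set $h:=T/N$ and $\gamma:=\ln(r+1)/h$.
\item The penalty function is
$$\Phi(y):=\frac\kappa\gamma\ln\Big(1+\sum_{i=1}^re^{\gamma\psi_i(y)}\Big).$$
Up to the factor $\kappa$, it is the smoothing used in \cite{NZ2}, applied to $\max\{0,\psi_1,\dots,\psi_r\}$. We have $\nabla\Phi=\sum_i\xi_i\nabla\psi_i$, where
$$\xi_i:=\frac{\kappa\, e^{\gamma\psi_i}}{1+\sum_je^{\gamma\psi_j}}\ge0\quad\hbox{and}\quad\sum_i\xi_i\le\kappa.$$
\item For $v\in U$, the Euler step is $S_v(y):=y+h\big(f(y,v)-\nabla\Phi(y)\big)$.
\end{enumerate}
One step multiplies $1+\|y-x_0\|$ by at most $1+(1+\kappa)Mh$. Hence every point obtained from $x_0$ in at most $N$ steps lies in $\Omega$.

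\subsection{Preparatory Results}

We begin with standard facts about $(D)$.

\begin{proposition}\label{basic}
For every control, $(D)$ has a unique solution, which stays in $\Omega$. For a.e. $t$ we have $\|\dot x(t)\|\le\|f(x(t),u(t))\|$ and
\begin{equation}\label{mult}
f(x(t),u(t))-\dot x(t)=\sum_{i\in I(x(t))}\lambda_i\nabla\psi_i(x(t)),\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le\kappa.
\end{equation}
\end{proposition}
{\it Proof} By (H3) and \cite[Theorem 6.14]{RW}, $N_C(x)$ is the cone generated by the active gradients. For $\zeta\in N_C(x)$ and $y\in C$, Taylor's inequality and (H3) give $\<\zeta,y-x\>\le\frac M{2\eta}\|\zeta\|\|y-x\|^2$. Thus $C$ is uniformly prox-regular. For such a set, a sweeping process with a perturbation that is measurable in $t$, Lipschitz in $x$ and of linear growth has a unique solution \cite{ET}.

If $i\in I(x(t))$, then $\psi_i(x(\cdot))$ is maximal at $t$. Hence, for a.e. $t$, the vectors $\dot x$ and $f-\dot x$ are orthogonal, and both have norm at most $\|f\|\le M(1+\|x-x_0\|)$. Gronwall's lemma gives $1+\|x-x_0\|\le e^{MT}$, and \eqref{mult} follows from (H3). \qed

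The next inequality compares the penalty with the normal cone. It does not require $y\in C$.

\begin{lemma}\label{penalty}
Let $x\in C$ and $\zeta=\sum_{i\in I(x)}\lambda_i\nabla\psi_i(x)$, with $\lambda_i\ge0$ and $\sum_i\lambda_i\le\kappa$. Then
$$\<\zeta-\nabla\Phi(y),y-x\>\le\kappa M\|y-x\|^2+\kappa h,\quad\forall y\in\R^n.$$
\end{lemma}
{\it Proof} Since $\Phi\ge\kappa\max\{0,\psi_1,\dots,\psi_r\}$, Taylor's inequality gives
$$\<\zeta,y-x\>\le\sum_i\lambda_i\psi_i(y)+\tfrac{\kappa M}2\|y-x\|^2\le\Phi(y)+\tfrac{\kappa M}2\|y-x\|^2.$$
As $\Phi$ is a convex function of $(\psi_1,\dots,\psi_r)$, we also have
$$\Phi(x)-\Phi(y)\ge\sum_i\xi_i(y)\big(\psi_i(x)-\psi_i(y)\big)\ge\<\nabla\Phi(y),x-y\>-\tfrac{\kappa M}2\|y-x\|^2.$$
We combine the two inequalities and use $\Phi(x)\le\kappa\ln(r+1)/\gamma=\kappa h$. \qed

We now give two entropy bounds for convex hulls. They are of a known type \cite{BP,carl,pisier}, and we prove the form that we need. In the next two lemmas, $K$ is an absolute constant.

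\begin{lemma}\label{maurey}
The following assertions hold in any Hilbert space, for all $\delta>0$.
\begin{enumerate}[$(i)$,leftmargin=0.8cm]
\item If $E$ is the convex hull of $0$ and $d$ vectors of norm at most $1$, then
$$\Ent(E,\delta)\le Kd\ln\Big(2+\frac1{d\delta^2}\Big)\quad\hbox{and}\quad\Ent(E,\delta)\le Kd^{1/4}\delta^{-3/2}.$$
\item Let $\Gamma_1,\dots,\Gamma_d$ be curves on $[0,1]$ with $\|\Gamma_a(s)\|\le1$ and $\|\Gamma_a(s)-\Gamma_a(s')\|\le|s-s'|^{1/2}$. Let $E$ be the set of the vectors $\int_0^1\sum_a\lambda_a(s)\Gamma_a(s)\,ds$, with $\lambda\colon[0,1]\to\Delta_d$ measurable. Then $\Ent(E,\delta)\le Kd^{1/4}\delta^{-3/2}$.
\end{enumerate}
\end{lemma}
{\it Proof} $(i)$ We may assume $\delta<2$. Let $k:=\lceil4/\delta^2\rceil\le8/\delta^2$. A point of $E$ is the mean of a random vector with values among the $d+1$ generators. The average of $k$ independent copies has variance at most $1/k$, so some such average is within $\delta/2$ of the point. Counting the averages, we get
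$$\Ent(E,\delta)\le\ln\binom{d+k}k\le\min\big\{d\ln(e+ek/d),\ k\ln(e+ed/k)\big\}\le Kd^{1/4}k^{3/4}.$$
Both bounds follow.

$(ii)$ For $s<1$, put $s_l:=2^{-l}\lfloor2^ls\rfloor$ and write $\Gamma_a(s)=\Gamma_a(0)+\sum_{l\ge1}(\Gamma_a(s_l)-\Gamma_a(s_{l-1}))$. Then $E\subset\sum_{l\ge0}E_l$, where $E_l$ is the convex hull of $0$ and at most $d2^l$ vectors of norm at most $2^{-l/2}$. The numbers $\delta_l:=2^{-l/8}\delta/20$ have sum less than $\delta$. By $(i)$, $\Ent(E_l,\delta_l)\le K2^{-5l/16}d^{1/4}\delta^{-3/2}$, and this entropy vanishes for large $l$. We conclude by summing as in \eqref{subadd}. \qed

The last preparatory result turns an entropy bound into an {\it unbiased} rounding with a short description. It uses the device of \cite{RG}.

\begin{lemma}\label{round}
Let $E\subset\R^n$, $\sigma>0$ and $D\ge1$ satisfy $\Ent(E,2^{-l}\sigma)\le D2^{3l/2}$ for all integers $l\ge0$. There is a countable set of codes $w$, each with a vector $\hat e(w)\in\R^n$ and a length $\ell(w)\ge0$, such that $\sum_w\exp(-\ell(w))\le1$ and the following holds. For every $e\in E$, there is a random code $w$ with
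$$\E\,\hat e(w)=e,\qquad\E\|\hat e(w)-e\|^2\le16\sigma^2,\qquad\E\,\ell(w)\le KD.$$
\end{lemma}
{\it Proof} Choose sets $E_l\subset E$ with at most $\exp(D2^{3l/2})$ points, and maps $\pi_l\colon E\to E_l$ with $\|\pi_le-e\|\le2^{-l}\sigma$. A code is a tuple $w=(l,a,b,c)$ with $l\ge1$ and $(a,b,c)\in E_0\times E_{l-1}\times E_l$. We set
$$\hat e(w):=a+\tfrac12\,3^l(c-b),\qquad\ell(w):=l+3D2^{3l/2}.$$
Then $\sum_w\exp(-\ell(w))\le\sum_{l\ge1}\exp(-l)\le1$. Given $e$, draw $l\ge1$ with probability $2\cdot3^{-l}$ and take $w=(l,\pi_0e,\pi_{l-1}e,\pi_le)$. The mean of $\hat e(w)$ telescopes to $e$. Its variance is at most
$$\E\|\hat e(w)-\pi_0e\|^2\le\tfrac92\,\sigma^2\sum_{l\ge1}(3/4)^l\le16\sigma^2.$$
Finally, $\E\,\ell(w)\le KD$ because $2^{3/2}<3$. \qed

\section{Key Results}\label{key}

This section contains three propositions. The first controls the error of one Euler step, uniformly in $n$ and $r$.

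\begin{proposition}\label{step}
Let $(x,u)$ be admissible, and set $V(t,y):=(\|y-x(t)\|^2+h)^{1/2}$. Let $t\in[0,T-h]$, $y\in\Omega$ and $v\in U$. Assume that either $u\equiv v$ on $[t,t+h)$, or $v$ minimizes $\<y-x(t),f(y,\cdot)\>$ over $U$. Then
$$V(t+h,S_v(y))\le e^{Kh}\,V(t,y),$$
where $K$ depends only on $T,M,\eta$.
\end{proposition}
{\it Proof} Let $z:=y-x(t)$ and $\zeta(s):=f(x(s),u(s))-\dot x(s)$. We have $S_v(y)-x(t+h)=z+\int_t^{t+h}(\omega_1+\omega_2)\,ds$, where
\begin{align*}
\omega_1(s)&:=f(y,v)-f(y,u(s)),\\
\omega_2(s)&:=f(y,u(s))-f(x(s),u(s))+\zeta(s)-\nabla\Phi(y).
\end{align*}
Both functions are bounded by $K$, and $\<z,\omega_1\>\le0$ by the choice of $v$. By (H1), \eqref{mult} and Lemma \ref{penalty},
$$\<y-x(s),\omega_2(s)\>\le(1+\kappa)M\|y-x(s)\|^2+\kappa h.$$
Since $\|y-x(s)-z\|\le Kh$, this gives $\<z,\omega_2\>\le K(\|z\|^2+h)$. Expanding the square, we obtain $\|S_v(y)-x(t+h)\|^2\le\|z\|^2+Kh(\|z\|^2+h)$. \qed

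The second proposition measures the size of reachable sets. For vector fields $F_1,\dots,F_d$ on $\R^n$ and $c\in\R^d$, we write $F(x)c:=\sum_ac_aF_a(x)$.

\begin{proposition}\label{entropy}
Let $F_1,\dots,F_d$ be $M_1$-Lipschitz and bounded by $M_1$, and let $x_*\in\R^n$. For $0<t\le T$, let $R(t)$ be the set of the values at time $t$ of the solutions of $\dot x=F(x)\lambda$, $x(0)=x_*$, with $\lambda(\cdot)$ measurable and $\Delta_d$-valued. Then, for all $\delta>0$,
$$\Ent(R(t),\delta)\le K\Big[\Big(\frac{d\,t^2}\delta\Big)^{2/3}+d\ln\Big(2+\frac{t^2}{d\delta^2}\Big)\Big],$$
where $K$ depends only on $M_1$ and $T$.
\end{proposition}

After a change of time scale, we may assume $M_1=1$. On a short interval, a trajectory consists of a part that is linear in the frozen vectors $F_a(p)$ and of a small remainder. We shall carry the coefficients of the linear part from one interval to the next without rounding error, and round only the remainder. We first need a rough bound for the set of remainders.

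\begin{lemma}\label{remainder}
Let $M_1=1$, $0<\tau\le\frac1{16}$, $p,p'\in\R^n$ and $\rho:=\tau+\|p-p'\|$. Let $E(p,p')$ be the set of the vectors
\begin{equation}\label{rem}
e=\big(F(p')-F(p)\big)c+\int_0^\tau\big(F(z(s))-F(p)\big)\lambda(s)\,ds,
\end{equation}
where $c\in\tau\Delta_d$, $\lambda\colon[0,\tau]\to\Delta_d$ is measurable, $\dot z=F(z)\lambda$ and $z(0)=p+F(p')c$. Then $\|e\|\le2\tau\rho$ and, with an absolute constant $K$,
$$\Ent(E(p,p'),\delta)\le Kd^{1/4}(\tau\rho/\delta)^{3/2},\quad\forall\delta>0.$$
\end{lemma}
{\it Proof} Let $Z$ be the set of these paths $z$, viewed in $L^2([0,\tau];\R^n)$ with the measure $ds/\tau$. Each path is $1$-Lipschitz and stays in $\bar B_{2\tau}(p)$. This gives the bound on $\|e\|$, and $\Ent(Z,\delta)=0$ for $\delta\ge4\tau$.

For $\bar z\in Z$, let $Z(\bar z)$ be the set of the functions
$$s\mapsto p+F(p')c+\int_0^sF(\bar z)\lambda,$$
with $c$ and $\lambda$ as above. The last term is the element $\tau\int_0^1\sum_a\lambda_a(\tau s)\Gamma_a(s)\,ds$ of $L^2$, where $\Gamma_a(s):=\mathbf 1_{[\tau s,\tau]}(\cdot)F_a(\bar z(\tau s))$. The curves $\Gamma_a/2$ satisfy the assumptions of Lemma \ref{maurey}$(ii)$. Using Lemma \ref{maurey}$(i)$ for the term $F(p')c$, we get $\Ent(Z(\bar z),\delta/2)\le Kd^{1/4}(\tau/\delta)^{3/2}$.

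Every $z\in Z$ within $2\delta$ of $\bar z$ is within $2\tau\delta\le\delta/8$ of $Z(\bar z)$. Therefore
$$\Ent(Z,\delta)\le\Ent(Z,2\delta)+Kd^{1/4}(\tau/\delta)^{3/2}.$$
By iteration, $\Ent(Z,\delta)\le Kd^{1/4}(\tau/\delta)^{3/2}$.

Now take a minimal cover of $Z$ by sets of diameter at most $\delta/(4\tau)$, and choose a path $\bar z\in Z$ in each. Replacing $z$ by the corresponding $\bar z$ in \eqref{rem} changes $e$ by at most $\delta/4$. For fixed $\bar z$, the modified vectors form a set whose entropy at scale $\delta/2$ is at most $Kd^{1/4}(\tau\rho/\delta)^{3/2}$. Indeed, Lemma \ref{maurey}$(i)$ applies to the first term of \eqref{rem}, and Lemma \ref{maurey}$(ii)$ applies to the curves $s\mapsto(F_a(\bar z(\tau s))-F_a(p))/(2\tau)$. Adding $\Ent(Z,\delta/(4\tau))$ gives the result. \qed

\noindent{\it Proof of Proposition \ref{entropy}} Let $B\ge16T$ be an integer, to be chosen below, and let $\tau:=t/B$. To each pair $(p,p')$ we attach, once and for all, the codes given by Lemma \ref{round} for the set $E(p,p')$ and $\sigma=\tau\rho/\sqrt d$. By Lemma \ref{remainder}, we can take $D=Kd$.

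Fix a control $\lambda$, with trajectory $x$. For $j=0,\dots,B$, write
$$\int_0^{j\tau}\lambda=m_j+c_j,\qquad m_j\in\tfrac\tau d\,\mathbb Z^d,\quad c_j\in[0,\tfrac\tau d)^d\subset\tau\Delta_d.$$
The increment $m_{j+1}-m_j$ lies in $2\tau\Delta_d$, so it has at most $\binom{3d}d\le8^d$ possible values.

We define random points $p_j$, starting from $p_{-1}=p_0=x_*$, and we set
$$y_j:=p_j+F(p_{j-1})c_j.$$
Suppose that $p_{j-1}$ and $p_j$ are known. Let $z_j$ solve $\dot z=F(z)\lambda$ on $[j\tau,(j+1)\tau]$ with initial value $y_j$. Let $e_j\in E(p_j,p_{j-1})$ be the vector \eqref{rem} associated with $c_j$ and this path. A direct computation gives
$$z_j((j+1)\tau)=p_j+F(p_j)(m_{j+1}-m_j+c_{j+1})+e_j.$$
We draw a code $w_j$ for $e_j$, with vector $\hat e_j$, and we put
\begin{equation}\label{anchor}
p_{j+1}:=p_j+F(p_j)(m_{j+1}-m_j)+\hat e_j.
\end{equation}
It follows that
\begin{equation}\label{mart}
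y_{j+1}=z_j((j+1)\tau)+\hat e_j-e_j.
\end{equation}

Let $\rho_j:=\tau+\|p_j-p_{j-1}\|$. Conditionally on the past, $\hat e_j-e_j$ has mean zero and second moment at most $16\tau^2\rho_j^2/d$. Moreover, $\|e_j\|\le2\tau\rho_j$ and $\rho_{j+1}\le3\tau+\|\hat e_j\|$. Hence $(\E\rho_{j+1}^2)^{1/2}\le3\tau+5\tau(\E\rho_j^2)^{1/2}$, and by induction $\E\rho_j^2\le36\tau^2$. By \eqref{mart} and Gronwall's lemma,
$$\E\|y_{j+1}-x((j+1)\tau)\|^2\le e^{2\tau}\,\E\|y_j-x(j\tau)\|^2+576\,\tau^4/d.$$
Since $y_0=x_*$, we obtain $\E\|y_B-x(t)\|^2\le576\,e^{2T}t^4/(dB^3)$. Choose the least integer $B\ge16T$ for which this bound is at most $\delta^2/48$. Then
\begin{equation}\label{dB}
dB\le K\big[d+(d\,t^2/\delta)^{2/3}\big].
\end{equation}
We also have $\E\sum_j\ell(w_j)\le K_1dB$ for an absolute constant $K_1$. By Markov's inequality, there is an outcome with
$$\|y_B-x(t)\|\le\delta/4\quad\hbox{and}\quad\sum_j\ell(w_j)\le3K_1dB.$$

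It remains to count. By \eqref{anchor}, the history $(m_{j+1}-m_j,w_j)_{j<B}$ determines all the $p_j$, with no further reference to $\lambda$. Summing over one step at a time, we see that the sum of $8^{-dB}\exp(-\sum_j\ell(w_j))$ over all possible histories is at most $1$. So there are at most $e^{KdB}$ histories of total length at most $3K_1dB$. Therefore $R(t)$ is covered by $e^{KdB}$ sets of the form
$$p_B+\tau F(p_{B-1})\Delta_d+\bar B_{\delta/4}(0).$$
By Lemma \ref{maurey}$(i)$, each of them has entropy at most $Kd\ln(2+t^2/(d\delta^2))$ at scale $\delta$. We conclude by \eqref{dB}. \qed

The third proposition is the source of the lower bounds. It shows that one scalar control can use many faces of a polyhedron in quick succession.

Let $0<\theta<1$ and $J\ge2$. For $j=1,\dots,J$, let $b_j\le1$ and $c_j\in\R^d$ with $1\le\|c_j\|^2\le2$, and set
$$v_j(y):=b_j-\<c_j,y\>.$$
A {\it pass} is a sequence $y^0,\dots,y^J$ such that $y^j=y^{j-1}+\mu_jc_j$ with $\mu_j\ge0$, and
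\begin{equation}\label{pass}
v_i(y^j)\le1\ \hbox{ for all } i,j,\qquad v_j(y^j)\ge\theta\ \hbox{ whenever }\mu_j>0.
\end{equation}

\begin{proposition}\label{counter}
Let $\nu:=\lceil\log_2J\rceil+3$. There is a polyhedron $Q\ni0$ in the space of the variables $(p,y,z)\in\R^{\nu+1}\times\R^d\times\R$ with the following properties. It is defined by $J+2\nu+1$ affine inequalities, whose gradients have norm at most $2$ and $z$-component $-1$. The solutions starting from $0$ of
\begin{equation}\label{DQ}
(\dot p,\dot y,\dot z)\in(u\,e_0,0,-1)-N_Q(p,y,z),\qquad|u|\le1,
\end{equation}
where $e_0:=(1,0,\dots,0)$, satisfy:
\begin{enumerate}[$(i)$,leftmargin=0.8cm]
\item For every control, $\dot y=\sum_j\lambda_j(t)c_j$ a.e., where $\lambda_j\ge0$ is measurable, bounded, and zero whenever $v_j(y(t))<0$.
\item For every finite succession of consecutive passes starting at $y=0$, some control makes $y$ run through the corresponding polygonal line. Each pass takes a time at most $K_\theta J$, where the positive integer $K_\theta$ depends only on $\theta$. After each pass, the state can be kept at rest for any length of time.
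\end{enumerate}
\end{proposition}
{\it Proof} Let $A:=\lceil9/\sqrt\theta\,\rceil$ and $p=(p_0,\dots,p_\nu)$. For $l=1,\dots,\nu$, set
$$a_l:=A(3/2)^l,\qquad s_l:=\frac{p_{l-1}-p_l}{a_l},\qquad\delta_l:=\frac{5\cdot2^l}{a_l^2}.$$
Then $\sum_l1/a_l\le2/9$ and $\sum_l2\delta_l\le80/A^2<\theta$. One may think of the $p_l$ as the cars of a train with slack couplings. The numbers $s_l$ will be the digits of a counter.

Define the address $\omega^j\in\{-1,1\}^\nu$ as follows. Its first three entries are $(1,-1,1)$. For $l\ge4$, the entry $\omega^j_l$ is $1$ or $-1$ according as the binary digit of weight $2^{l-4}$ of $j-1$ is $1$ or $0$. Let $G_j(p):=\sum_l(1-\omega_l^js_l)$, so that $\|\nabla G_j\|\le1$. The polyhedron $Q$ is defined by
$$-z\le0,\qquad\pm(p_{l-1}-p_l)-a_l-z\le0,\qquad v_j(y)-G_j(p)-z\le0.$$
We call these constraints the {\it floor}, the {\it couplings} and the {\it gates}. Their number and gradients are as stated, and $0\in Q$.

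On $Q$ we have $|s_l|\le1+z/a_l$, and hence $G_j\ge-z$. So the gate $j$ can be active only if $v_j(y)\ge0$. Choosing the multipliers of least norm gives $(i)$.

For $(ii)$, we construct motions with $z=0$ and $|s_l|\le1$. It suffices to check the $(p,y)$-components of \eqref{DQ}, with multipliers for the couplings and gates whose sum is at most $1$. The floor then supplies the rest of the vertical reaction. In particular, $u=0$ keeps such a state at rest.

{\it Elementary moves.} Let $\varsigma=\pm1$ and suppose that $s_1=\dots=s_{l-1}=\varsigma$. Take $u=\varsigma/l$, and give the active coupling $i<l$ the multiplier $(l-i)/l^2$. These multipliers have sum less than $1$. The variables $p_0,\dots,p_{l-1}$ move with velocity $\varsigma/l^2$, and the others are at rest. Thus $s_l$ alone changes, in the direction $\varsigma$, and crosses $[-1,1]$ in time $2l^2a_l$. Such a move is admissible as long as the gates are satisfied. Since $v_j\le1$ and $G_j\ge(1-s_1)+(2+s_2-s_3)$, this is the case whenever
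\begin{equation}\label{safe}
s_1=-1\quad\hbox{or}\quad s_2\ge s_3.
\end{equation}

{\it Setting a digit.} Suppose that $s_2\ge s_3$, and let $l\ge4$. To give $s_l$ a prescribed value in $[-1,1]$, let $\varsigma$ be the required direction, bring $s_1,\dots,s_{l-1}$ to $\varsigma$ in this order, and then move $s_l$. Condition \eqref{safe} holds throughout, and $s_2=s_3$ at the end. This takes a time at most $2l^3a_l$, and changes neither $y$ nor $s_{l+1},\dots,s_\nu$.

{\it Step $j$ of a pass.} Starting with $s_2\ge s_3$ and $y=y^{j-1}$, we proceed as follows.
\begin{enumerate}[(a),leftmargin=0.8cm]
\item For each $l\in\{4,\dots,\nu\}$ such that $2^{l-4}$ divides $j-1$, in decreasing order, set $s_l=\omega_l^j(1-\delta_l)$. For the other $l\ge4$, we have $\omega_l^j=\omega_l^{j-1}$.
\item Bring $s_1,s_2,s_3$ to $-1$, in this order. Raise $s_1$ and $s_2$ to $1$, and $s_3$ to $1-\delta_3$. Lower $s_1$ to $-1$, and $s_2$ to $-1+\delta_2$.
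\item If $\mu_j>0$, apply $u=1$ until $y=y^j$.
\item Bring $s_1,s_2,s_3$ to $-1$, in this order.
\end{enumerate}
Condition \eqref{safe} holds in (a) and (b). In (c), the variable $p_0$ first moves alone, until $G_j$ has decreased to $v_j(y^{j-1})\in[\theta,1]$. The motion then continues on the gate $j$, with
$$\dot p=e_0+\lambda\nabla G_j,\qquad\dot y=\lambda c_j,\qquad\lambda:=\frac1{a_1(\|c_j\|^2+\|\nabla G_j\|^2)}\in\Big[\frac1{3a_1},1\Big].$$
This preserves $G_j(p)=v_j(y)$, because $\partial G_j/\partial p_0=-1/a_1$.

We check that the other constraints hold during (c). By \eqref{pass}, $\mu_j\le1$. Hence (c) changes $s_l$, for $l\ge2$, by at most
$$|\<\nabla s_l,\nabla G_j\>|\le\big(\tfrac32+2+\tfrac23\big)a_l^{-2}\le5a_l^{-2}.$$
At most $2^l$ steps, including the current one, have occurred since $s_l$ was last set. Its total drift is therefore at most $\delta_l$, and throughout (c),
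$$0\le1-\omega_l^js_l\le2\delta_l,\qquad l\ge2.$$
Since $G_j\ge\theta>\sum_l2\delta_l$, we get $s_1\le1$. Also $s_1\ge-1$, because $s_1$ increases before the contact, and $1-s_1\le G_j\le1$ during it. So the couplings are satisfied. For $i\ne j$, the addresses $\omega^i$ and $\omega^j$ differ at some $l\ge4$, and thus $G_i\ge1+\omega_l^js_l\ge1\ge v_i$. This justifies (c), which lasts at most $5a_1$. The first move of (d) increases every $G_i$, and \eqref{safe} holds afterwards. The step ends with $s_2=s_3$ and $y=y^j$.

In one pass, the digit $l\ge4$ is set at most $2^{\nu-l+1}\le32J2^{-l}$ times. The duration of the pass is therefore at most
$$KAJ+64AJ\sum_{l\ge4}l^3(3/4)^l,$$
with $K$ absolute. This proves $(ii)$. \qed

\begin{remark}\label{scaling}
The ratio $3/2$ is chosen between $\sqrt2$ and $2$. The first inequality makes the drifts summable, and the second makes the average time per step bounded. Note also that \eqref{DQ} can be rescaled. If $x(\cdot)$ is a solution for $Q$ and $\ell>0$, then $\ell x(\cdot/\ell)$ is a solution for $\ell Q$, and $\ell Q$ is defined by affine functions with the same gradients.
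\end{remark}

\section{Numerical Algorithm}\label{algo}

Let $N=2^L$. For $l=0,\dots,L$, set
$$t_l:=2^lh\quad\hbox{and}\quad\epsilon_l:=2^{3l/2}h^2.$$
Algorithm \ref{alg1} explores an interval of length $t_l$ by exploring its two halves, and then discards the endpoints that are redundant at scale $\epsilon_l$. Every point is stored with the sequence of control values that produced it.

\begin{algorithm}[htb]
\SetKwProg{Fn}{Function}{}{}
\KwIn{The data of $(P)$ and an integer $L\ge0$}
\KwOut{An approximate value $\hat g$ and a piecewise constant control $\hat u$}
\Fn{$\Reach(l,y)$}{
\lIf{$l=0$}{\Return $\{S_{u^1}(y),\dots,S_{u^q}(y)\}$}
$Y\gets$ the union of the sets $\Reach(l-1,y')$ over $y'\in\Reach(l-1,y)$\;
\Return a maximal subset of $Y$ with mutual distances greater than $\epsilon_l$\;}
$\hat y\gets$ a minimizer of $g$ over $\Reach(L,x_0)$\;
\Return $\hat g:=g(\hat y)$ and the control $\hat u$ stored with $\hat y$\;
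\caption{Exponential penalty with dyadic pruning}\label{alg1}
\end{algorithm}

\begin{theorem}\label{th1}
Assume \textnormal{(H1)--(H4)}. There are constants $K_*,K\ge1$, depending only on $T,M,\eta,q$, with the following property. Let $0<\e\le1$, and let $N=2^L$ be the least power of $2$ with $N\ge K_*\e^{-2}$. Then Algorithm \ref{alg1} returns an $\e$-optimal control and a number $\hat g$ with $|\hat g-\inf(P)|\le\e$. It uses at most $e^{K\Xi(r,\e)}$ evaluations and $nr\,e^{K\Xi(r,\e)}$ operations.
\end{theorem}
{\it Proof} Every point produced is obtained from $x_0$ by at most $N$ Euler steps, and so lies in $\Omega$.

{\it Accuracy.} Fix an admissible pair $(x,u)$, and let $V$ and $K$ be as in Proposition \ref{step}. Set $E_0:=0$ and $E_l:=2E_{l-1}+\epsilon_l$. We claim that a call $\Reach(l,y)$ that explores $[t,t+t_l]$ returns a point $y'$ with
$$V(t+t_l,y')\le e^{Kt_l}\big(V(t,y)+E_l\big).$$
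For $l=0$ this is Proposition \ref{step}, since by (H2) the minimum appearing there is attained at some $u^a$. For $l\ge1$, we apply the claim to the two halves of the interval. We then use that every point of $Y$ is within $\epsilon_l$ of a retained point, and that $V$ is $1$-Lipschitz in $y$. This proves the claim. Now
$$E_L=Nh^2\sum_{l=1}^L2^{l/2}\le4T^{3/2}\sqrt h\quad\hbox{and}\quad V(0,x_0)=\sqrt h.$$
Hence $\hat g\le g(x(T))+K\sqrt h$, and so $\hat g\le\inf(P)+K\sqrt h$.

Let $\hat x$ be the solution of $(D)$ for $\hat u$. Applying Proposition \ref{step} to $(\hat x,\hat u)$ at each of the $N$ steps gives $\|\hat x(T)-\hat y\|\le K\sqrt h$. Therefore $\inf(P)\le g(\hat x(T))\le\hat g+K\sqrt h$. Both accuracy statements follow if $K_*$ is large enough.

{\it Size of the lists.} Let $n_l$ be the largest size of a set returned at level $l$. Clearly,
\begin{equation}\label{trivial}
\ln n_l\le2^l\ln q.
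\end{equation}
Let $d:=q+r$, let $\Pi$ be the projection onto $\Omega$, and define
$$F_a:=2f(\Pi(\cdot),u^a)\ \ (a\le q),\qquad F_{q+i}:=-2\kappa\nabla\psi_i(\Pi(\cdot))\ \ (i\le r).$$
These fields are bounded by $K$ and $K$-Lipschitz. Each step $S_{u^a}(y)$ has the form $y+hF(y)\lambda$ with $\lambda\in\Delta_d$. Consider a point returned by $\Reach(l,y)$, and use its successive vectors $\lambda$ as a piecewise constant control in $\dot x=F(x)\lambda$, $x(0)=y$. The usual error bound for Euler's method shows that the point is within $K_2ht_l$ of the reachable set $R(t_l)$, where $K_2$ depends only on $T,M,\eta$. No derivative of the weights $\xi_i$ enters this bound.

Suppose that $2^{l/2}\ge4K_2$. Then $K_2ht_l\le\epsilon_l/4$, so the returned points give points of $R(t_l)$ at mutual distances greater than $\epsilon_l/2$. By Proposition \ref{entropy},
\begin{equation}\label{nontrivial}
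\ln n_l\le K\Big[d^{2/3}2^{l/3}+d\ln\Big(2+\frac{N^2}{d\,2^l}\Big)\Big].
\end{equation}
We use \eqref{trivial} for the levels with $2^l\le\max\{d,16K_2^2\}$. Their contribution to $\Sigma:=\sum_{l=0}^L\ln n_l$ is at most $K\min\{d,N\}$. Other levels exist only if $d<N$, and by \eqref{nontrivial} they contribute at most
$$K\big[d^{2/3}N^{1/3}+d\ln^2(2N/d)\big]\le Kd^{2/3}N^{1/3}.$$
Consequently, $\Sigma\le K\min\{d,N\}^{2/3}N^{1/3}\le K\,\Xi(r,\e)$.

{\it Cost.} The number of calls at any level is at most $\prod_{l<L}(1+n_l)\le Ne^\Sigma$. A call at level $0$ needs one evaluation and $Knr$ operations. At level $l\ge1$, forming $Y$ and pruning it greedily needs at most $K(n+N)n_{l-1}^4$ operations. The final minimization needs $n_L$ evaluations. Since $1+\ln N\le K\,\Xi(r,\e)$, the stated bounds follow. \qed

For linear dynamics in a polyhedron, (H2) can be dropped, and the dimension of the control may also be arbitrary.

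\begin{proposition}\label{linear}
Assume \textnormal{(H1)}, \textnormal{(H3)} and \textnormal{(H4)}. Suppose that $f$ and the $\psi_i$ are affine, and that $U$ and $g$ are convex. For $0<\e\le1$, an $\e$-optimal control is obtained by solving $(r+1)^N$ convex programs, where $N=\lceil K\e^{-2}\rceil$ and $K$ depends only on $T,M,\eta$.
\end{proposition}
{\it Proof} Set $\psi_0:=0$ and $y_0:=x_0$. For each $(i_0,\dots,i_{N-1})\in\{0,\dots,r\}^N$, minimize $g(y_N)$ over $v_0,\dots,v_{N-1}\in U$ subject to
$$y_{k+1}=y_k+h\big(f(y_k,v_k)-\kappa\nabla\psi_{i_k}\big),\qquad\psi_{i_k}(y_k)\ge\psi_i(y_k)\quad(0\le i\le r).$$
This is a convex program. If $i$ maximizes $\psi_i(y)$ over $\{0,\dots,r\}$, then, in the notation of Lemma \ref{penalty},
$$\<\zeta,y-x\>\le\kappa\psi_i(y)\le\<\kappa\nabla\psi_i,y-x\>.$$
So that lemma, and hence Proposition \ref{step}, hold with $\kappa\nabla\psi_i$ in place of $\nabla\Phi(y)$. By the first case of Proposition \ref{step}, every feasible $y_N$ is within $K\sqrt h$ of the endpoint of $(D)$ for the same control. By the second case, every endpoint of $(D)$ is within $K\sqrt h$ of a feasible $y_N$ of one of the programs. The best of their solutions is therefore $\e$-optimal. \qed

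\section{Examples}\label{examples}

We now build two families of examples showing that Theorem \ref{th1} cannot be improved in the order of its exponent. We call $(P)$ {\it elementary} if
$$f(x,u)=b_0+ub_1,\qquad U=[-1,1],\qquad x_0=0,$$
the cost $g$ is linear, the $\psi_i$ are convex, and (H1)--(H4) hold with $(T,M,\eta,q)=(2,2,\frac12,2)$. The dimension is not prescribed.

\subsection{Convex sweeping sets with one unknown constraint}

\begin{theorem}\label{th2}
There are absolute constants $c,\e_0>0$ such that the following holds for all $r\ge1$ and $0<\e\le\e_0$. Suppose that an algorithm computes $\inf(P)$ within $\e$, with probability at least $2/3$, for every elementary problem with at most $r$ constraints. Then it uses at least $e^{c\,\Xi(r,\e)}$ evaluations in the worst case. This remains true if $f$, $g$ and all the constraints but one are affine and known in advance.
\end{theorem}
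{\it Proof} In this proof all constants are absolute. The affine constraints will write $B$ successive words of $d$ signs in a register. The curved constraint will copy these words into other coordinates, and will reward one hidden sequence of words.

{\it The register.} Let $d,B\ge1$ be integers and $\tau:=1/B$. Apply Proposition \ref{counter} with $J=2d$, $\theta=\frac14$, $b_j=\frac12$, and with the $c_j$ equal to the coordinate vectors of $\R^d$ and their opposites. One pass leads from any point of $[-\frac14,\frac14]^d$ to any vertex, without leaving this cube. Rescale by $\ell:=\tau/(4K_\theta d)$ as in Remark \ref{scaling}, and put
$$\varrho:=\frac{\ell\sqrt d}4=\frac\tau{16K_\theta\sqrt d}\le\tau.$$
For every $\sigma=(\sigma_1,\dots,\sigma_B)\in(\{-1,1\}^d)^B$, we obtain a control $u^\sigma$ on $[0,2]$ for which the $y$-component $\bar y$ of the solution satisfies
\begin{equation}\label{register}
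\|\bar y(t)\|\le\varrho\ \hbox{ on }[0,2],\qquad\bar y(t)=\ell\sigma_b/4\ \hbox{ on }[(b-\tfrac12)\tau,b\tau].
\end{equation}
For $d\ge2$, the register has at most $4d+7\le8d-1$ constraints. For $d=1$, we use instead the equation $\dot y=u$, with no constraint and no variables $p,z$. It also achieves \eqref{register}.

{\it The curved constraint.} We add scalar variables $s,\zeta,z_*$ and vectors $w_1,\dots,w_B\in\R^d$, and we write $X:=(s,y,w,\zeta)$. Let $\alpha\in(0,\frac1{32}]$ be a small constant, to be fixed below. Constants denoted by $K$ or implied by $O(\cdot)$ do not depend on $\alpha$. Define $\vartheta$ on $[0,2]$ by
\begin{equation}\label{clock}
\dot\vartheta=\frac{1-\alpha\vartheta}{1+\alpha^2\vartheta^2},\qquad\vartheta(0)=0.
\end{equation}
Then $\frac12\le\dot\vartheta\le1$ and $|\ddot\vartheta|\le K$. Fix a smooth function $\chi\ge0$ with support in $(\frac12,1)$ and integral $1$. Define $\chi_b$ by $\chi_b(\vartheta(t)):=\chi(t/\tau-b+1)$, and by zero outside $\vartheta([0,2])$. These functions have disjoint supports, and $|\chi_b^{(k)}|\le K\tau^{-k}$ for $k=0,1,2$. Fix also a smooth $\beta\colon\R\to[0,1]$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$.

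For $\alpha'\in(0,\alpha]$, set $w^\sigma:=\alpha'\tau\ell\sigma/4$ and $W:=\|w^\sigma\|=\alpha'\varrho\sqrt\tau$, and define
\begin{align*}
\Theta(X)&:=\sum_{b=1}^B\chi_b(s)\,\<y,w_b\>\,\beta\big(\|(y,w_b)\|/\varrho\big),\\
\Theta_\sigma(X)&:=W\zeta\,\beta\big(12\|(w-w^\sigma,\zeta)\|/W\big).
\end{align*}
At each point, at most one term of $\Theta$ contributes. Since $\varrho\le\tau$, there is an absolute constant $K_0\ge1$, independent of $\alpha$ and $\alpha'$, such that
$$\|\nabla\Theta\|\le K_0\varrho,\qquad\|\nabla\Theta_\sigma\|\le K_0W,\qquad\|\nabla^2\Theta\|+\|\nabla^2\Theta_\sigma\|\le K_0,$$
where Hessians are measured in the operator norm. We take $\alpha':=\alpha/K_0$ and
$$\phi_0:=\tfrac\alpha2\|X\|^2-\alpha'\Theta,\qquad\phi_\sigma:=\phi_0-\alpha'\Theta_\sigma.$$
Each of these functions $\phi$ is convex, vanishes at $0$ together with its gradient, and satisfies
\begin{equation}\label{phibounds}
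\|\nabla^2\phi\|\le2\alpha,\qquad\|\nabla\phi(X)-\alpha X\|\le2\alpha\varrho.
\end{equation}

The problems $(P_0)$ and $(P_\sigma)$ have the constraints of the register and the additional constraint $\phi(X)-z_*\le0$, with $\phi=\phi_0$ and $\phi=\phi_\sigma$, respectively. The map $f$ acts on the register as before, and its components along $(s,w,\zeta,z_*)$ are $(1,0,0,-1)$. The cost is $g:=-\zeta$. We have $\|f\|\le2$, and the $z$- and $z_*$-components of each constraint gradient add up to $-1$. Hence these problems are elementary.

Let $\mu(t)\ge0$ be the multiplier of the new constraint. In $(P_0)$ we have $\dot\zeta=-\mu\alpha\zeta$ for every control. Thus
\begin{equation}\label{null}
\inf(P_0)=0.
\end{equation}

{\it The value of $(P_\sigma)$.} We use the control $u^\sigma$. By Proposition \ref{basic}, $\|\dot x\|\le2$, so $\|X\|\le4$ and $|\frac d{dt}\phi(X)|\le16\alpha\le\frac12$. Wherever $\phi(X)-z_*$ is negative, we have $\dot z_*=-1$, so its derivative is positive. As it starts from zero, it vanishes identically. Therefore
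\begin{equation}\label{mu}
\mu=1+\tfrac d{dt}\phi(X),\qquad|\mu-1|\le16\alpha.
\end{equation}
The register obeys its own sweeping process with the additional force $-\mu\nabla_y\phi$, and $(\dot w,\dot\zeta)=-\mu\nabla_{(w,\zeta)}\phi$. The monotonicity of the normal cone to a convex set, \eqref{register}, \eqref{phibounds} and Gronwall's lemma give
\begin{equation}\label{first}
\|y-\bar y\|+\|(w,\zeta)\|\le K\alpha\varrho.
\end{equation}
It follows from \eqref{phibounds}--\eqref{first} that $\mu=1+\alpha s\dot s+O(\alpha\varrho)$ and $\dot s=1-\mu\alpha s+O(\alpha\varrho)$. Eliminating $\mu$, we see that $s$ solves \eqref{clock} up to an error $O(\alpha\varrho)$. Hence $|s-\vartheta|\le K\alpha\varrho$, and so $|\chi_b(s)-\chi_b(\vartheta)|\le K\alpha$.

For small $\alpha$ we have $\dot s\ge\frac12$. Thus $\chi_b(s(\cdot))$ and $\chi_b(\vartheta(\cdot))$ vanish outside a set of measure at most $K\tau$, and
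\begin{equation}\label{copy}
\int_0^2\|\mu\chi_b(s)y-\chi_b(\vartheta)\bar y\|\,dt\le K\alpha\tau\varrho.
\end{equation}
For small $\alpha$, \eqref{first} also gives $\|(y,w_b)\|<3\varrho$. Consequently,
$$\dot w_b=\alpha'\mu\chi_b(s)y-\mu\alpha w_b+\mu\alpha'\nabla_{w_b}\Theta_\sigma.$$
Let $\bar w_b(t):=\alpha'\int_0^t\chi_b(\vartheta)\bar y$. By \eqref{register}, $\|\bar w\|\le W$, and $\bar w=w^\sigma$ on $[1,2]$. We take the Euclidean norm over $b$ in \eqref{copy} and use $\alpha'\tau\varrho\sqrt B=W$. This gives
$$\|w(t)-\bar w(t)\|\le K\alpha W+K\alpha\int_0^t(\|w\|+W),$$
and therefore $\|w-\bar w\|\le K\alpha W$.

Finally, $\dot\zeta=-\mu\alpha\zeta+\mu\alpha'\partial_\zeta\Theta_\sigma$, so that $|\zeta|\le K\alpha W$. Let $\beta_\sigma(t)\ge0$ be the value of the cutoff factor of $\Theta_\sigma$ along the trajectory. Then $\partial_\zeta\Theta_\sigma=W\beta_\sigma+O(|\zeta|)$, and hence
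$$\dot\zeta\ge\tfrac12\alpha'W\beta_\sigma-K\alpha^2W.$$
For small $\alpha$ we have $\beta_\sigma=1$ on $[1,2]$. We now fix $\alpha$ so small that all the preceding requirements hold and $\zeta(2)\ge\alpha'W/4$. We conclude that, for an absolute constant $c_0>0$,
\begin{equation}\label{gap}
\inf(P_\sigma)\le-3c_0\,d^{-1/2}B^{-3/2}.
\end{equation}

{\it Counting the evaluations.} For $\e\le c_0$, choose
$$d:=\min\big\{\max\{1,\lfloor r/8\rfloor\},\ \lfloor c_0^2/\e^2\rfloor\big\},\qquad B:=\Big\lfloor\Big(\frac{c_0}{\e\sqrt d}\Big)^{2/3}\Big\rfloor\ge1.$$
The problems then have at most $r$ constraints, and \eqref{gap} gives $\inf(P_\sigma)\le-3\e$. Moreover, $dB\ge\frac12(c_0d/\e)^{2/3}\ge c_1\Xi(r,\e)$ for an absolute constant $c_1>0$.

Let $\mathcal S$ be a maximal subset of $\{-1,1\}^{dB}$ with mutual Hamming distances greater than $dB/4$. By Hoeffding's inequality, a Hamming ball of radius $dB/4$ contains at most a fraction $e^{-dB/8}$ of the cube. Hence $|\mathcal S|\ge e^{dB/8}$. For distinct $\sigma,\sigma'\in\mathcal S$, we have $\|w^\sigma-w^{\sigma'}\|\ge W$, so the supports of $\Theta_\sigma$ and $\Theta_{\sigma'}$ are disjoint.

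Suppose that the algorithm uses at most $k$ evaluations, and run it on $(P_0)$. For some $\sigma\in\mathcal S$, the probability that it evaluates the data in the support of $\Theta_\sigma$ is at most $k/|\mathcal S|$. Outside this event, it behaves identically on $(P_0)$ and $(P_\sigma)$. By \eqref{null}, no answer is correct for both problems. Thus $\frac23-k/|\mathcal S|\le\frac13$, which gives $k\ge\frac13e^{c_1\Xi(r,\e)/8}$. Since $\Xi(r,\e)\ge\e^{-2/3}$ for $\e\le1$, the theorem follows when $\e_0$ is small enough. \qed

The examples above have dimension $O(\Xi(r,\e))$. Combining Theorems \ref{th1} and \ref{th2}, we obtain the announced law.

\begin{corollary}
Fix $T=2$, $M\ge2$, $0<\eta\le\frac12$ and $q\ge2$. Let $\mathcal N(r,\e)$ be the least worst-case number of evaluations with which $\inf(P)$ can be computed within $\e$, for all problems of all dimensions that satisfy \textnormal{(H1)--(H4)} and have at most $r$ constraints. Then, for all $r\ge1$ and $0<\e\le\e_0$,
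$$c\,\min\{(r/\e)^{2/3},\e^{-2}\}\le\ln\mathcal N(r,\e)\le K\min\{(r/\e)^{2/3},\e^{-2}\}.$$
This holds for deterministic algorithms, and for randomized algorithms with probability of success at least $2/3$.
\end{corollary}

\subsection{Explicit polyhedral sweeping sets}

In the previous examples, part of the sweeping set is hidden. We now show that the difficulty persists when all the data are affine and given.

For $\delta\in(0,1)$ and an integer $d_0$, consider the following task. A 3-CNF formula with $k$ clauses is given, in which each variable occurs at most $d_0$ times. One must distinguish the case where it is satisfiable from the case where no assignment satisfies more than $(1-\delta)k$ clauses. For suitable $\delta$ and $d_0$, this task is NP-hard \cite{ALMSS,PY}. The {\it Gap Exponential Time Hypothesis} \cite{dinur,MR} is the conjecture that, for suitable $\delta$ and $d_0$, it cannot be carried out in time $2^{o(k)}$. The bound on the occurrences is no restriction, by the linear size reduction of \cite{PY}.

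\begin{theorem}\label{th3}
Consider the elementary problems whose data are affine, with rational coefficients.
\begin{enumerate}[$(i)$,leftmargin=0.8cm]
\item For some constant $c>0$, it is NP-hard to compute $\inf(P)$ within $c/\sqrt r$.
\item Under the Gap Exponential Time Hypothesis, no algorithm computes $\inf(P)$ within $\e$ in time $2^{o(\e^{-2})}$ times a polynomial in the size of the input.
\end{enumerate}
\end{theorem}
{\it Proof} Fix a rational $\alpha>0$ with $(d_0+2)\alpha^2\le\delta/2$, and let $\theta:=\alpha^4$. Given a formula, let $y$ have one coordinate $y_X$ for each variable $X$, one coordinate $y_a$ for each literal $a$, and one coordinate $y_\Gamma$ for each clause $\Gamma$. We apply Proposition \ref{counter} to the $J\le9k$ functions
\begin{align*}
v_a(y)&:=1-y_X-\alpha y_a&&\hbox{for each variable $X$ and $a\in\{X,\neg X\}$},\\
v_{\Gamma,a}(y)&:=\alpha y_a-y_\Gamma&&\hbox{for each clause $\Gamma$ and each literal $a\in\Gamma$},
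\end{align*}
listing the functions $v_a$ first. The coordinate of a variable is distinct from that of its positive literal.

Consider an arbitrary control on a bounded time interval, and let $\Lambda_a$ be the integral of the multiplier of the gate $a$. We use Proposition \ref{counter}$(i)$. The coordinates $y_X$ and $y_\Gamma$ are nondecreasing. The coordinate $y_a$ can decrease only when $\alpha y_a\ge y_\Gamma\ge0$ for some $\Gamma$. Hence $0\le y_a\le\alpha\Lambda_a$ at all times. Next, $y_X$ can increase only when $y_X\le1$, so the two numbers $\Lambda_a$ associated with $X$ have sum at most $1$. Lastly, $y_\Gamma$ can increase only when $y_\Gamma\le\alpha y_a$ for some $a\in\Gamma$. Therefore
$$y_\Gamma\le\alpha^2\max_{a\in\Gamma}\Lambda_a.$$
There is a random assignment under which each literal $a$ is true with probability at least $\Lambda_a$. It satisfies $\Gamma$ with probability at least $y_\Gamma/\alpha^2$. Thus, if no assignment satisfies more than $(1-\delta)k$ clauses, then every control gives
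\begin{equation}\label{no}
\sum_\Gamma y_\Gamma\le\alpha^2(1-\delta)k.
\end{equation}

Suppose now that a satisfying assignment exists. For each true literal $a$, take $\mu_a:=1-\alpha^2$. Just after this step, $v_a=\alpha^4$. For each clause $\Gamma$, choose one true literal $a\in\Gamma$ and take $\mu_{\Gamma,a}:=\alpha^2(1-(d_0+2)\alpha^2)$. During these steps $y_a\ge\alpha(1-(d_0+1)\alpha^2)$, and so $v_{\Gamma,a}\ge\alpha^4$. All other steps are zero. All the coordinates stay nonnegative and $y_a\le\alpha$, so all the functions $v_j$ stay at most $1$. We have therefore defined a pass. By Proposition \ref{counter}$(ii)$, some control achieves, in time at most $9K_\theta k$,
\begin{equation}\label{yes}
\sum_\Gamma y_\Gamma\ge\alpha^2(1-\delta/2)k.
\end{equation}

Rescale by $\ell:=1/(9K_\theta k)$, and set $g:=-\lceil\sqrt k\,\rceil^{-1}\sum_\Gamma y_\Gamma$. This gives an elementary problem with rational affine data, computable in polynomial time, with $n=O(k)$ and $k\le r=O(k)$. By \eqref{no} and \eqref{yes}, its values in the two cases are separated by a known interval of length
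$$\frac{\alpha^2\delta}{18K_\theta\lceil\sqrt k\,\rceil}.$$
So an accuracy $\e=c/\sqrt k$, with $c$ small enough, distinguishes the two cases. Both assertions follow. \qed

\section{Conclusions}

Under (H1)--(H4), we have determined the order of the logarithm of the worst-case cost of solving $(P)$, jointly in the accuracy and in the number of constraints. With a bounded number of constraints this order is $\e^{-2/3}$. With many constraints it is $\e^{-2}$, even for a convex polyhedron, a constant drift, a scalar control and a linear cost. The distinction between smooth and nonsmooth sweeping sets emphasized in \cite{NZ2} is thus a property of the problem itself, and it is measured by the factor $r^{2/3}$. The smoothing of the maximum used in that paper, combined with dyadic pruning, attains the optimal order in every regime.

These are worst-case results. The constant $K$ in Theorem \ref{th1} is large and deteriorates as $\eta$ decreases, and we make no claim about the practical speed of Algorithm \ref{alg1}. Endpoint constraints, moving sweeping sets, and the sharp dependence on $\eta$ and $q$ are not treated here.

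\end{document}
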